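# Accelerating SARAH to the Optimal Complexity by Step Size and Sampling Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random Barzilai-Borwein (RBB) rule computes step sizes for the stochastic recursive gradient algorithm (SARAH) from sampled gradient differences. Its existing guarantee is not accelerated, and its parameters depend on the condition number. We propose Acc-SARAH-RBB, which takes its step size and its sampling distribution from RBB quotients and requires no problem constant. Consider a strongly convex average of $n$ smooth convex functions, with largest and average condition numbers $\kappa_\infty$ and $\kappa_1$. The method reduces the gradient norm by a factor $2^\Lambda$ with an expected number of component gradients that is both $O((n+\sqrt{n\kappa_\infty})\Lambda+n\log n)$ and $O((n+\sqrt{n\kappa_1})\Lambda+n\kappa_1^{1/3}\Lambda^{2/3})$. For $\Lambda\ge10$ and $\kappa_1\ge\min\{4n,8\Lambda\}$, we prove that the second bound is optimal up to an absolute constant among all randomized methods that are not given the individual smoothness constants.

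## I. Introduction

Variance-reduced methods such as SVRG [3] and SARAH [2] minimize strongly convex finite sums at a linear rate while sampling one component at a time. Momentum and importance sampling make them faster [5]. Each of these devices needs information, however. The step size needs a smoothness constant, the momentum needs the strong convexity constant, and importance sampling needs one smoothness constant per component.

Yang, Chen and Wang [1] addressed the step size by combining mini-batch SARAH with a random version of the Barzilai-Borwein (BB) rule [4]. Their main theorem states that the resulting method, MB-SARAH-RBB, converges linearly in the gradient norm. Its hypothesis involves $\kappa_\infty$ and forces each outer loop to cost $\Omega(n+\kappa_\infty\min\{\kappa_\infty,n\})$ component gradients (see Section VI). This paper asks for the best complexity attainable when no constant is known.

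Our contributions are the following.

1. We propose Acc-SARAH-RBB, whose only inputs are a starting point and a target accuracy. It uses only gradients and $O(n+d)$ memory.
2. We prove that it attains the accelerated rate $(n+\sqrt{n\kappa_\infty})\Lambda$ up to an additive $n\log n$. It also attains the importance sampling rate $(n+\sqrt{n\kappa_1})\Lambda$ up to an additive $n\kappa_1^{1/3}\Lambda^{2/3}$.
3. We prove a matching lower bound. The cube-root term is thus the price of not knowing which components have high curvature.

Section II reviews earlier work, Section III fixes the setting, and Section IV describes the method. Section V states the upper and lower bounds, Section VI compares them with known ones, and Section VII concludes.

*Notations:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $z_+=\max\{z,0\}$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only.

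## II. Related Work

Tan et al. [6] introduced BB steps into SVRG. Li et al. [7] developed BB versions of SVRG and SARAH that still contain a parameter depending on the condition number. AdaSVRG [8] and the accelerated methods of Liu et al. [9] adapt to a common smoothness constant, with sublinear rates on convex problems. Lan et al. [10] obtained optimal parameter-free methods that use full gradients. For finite sums with known smoothness, Zhou et al. [11] obtained gradient norm bounds that are optimal up to logarithms. Arjevani [12] showed that a broad class of oblivious methods cannot accelerate without the strong convexity constant. Our method reacts to observed gradients and lies outside that class.

If the component constants $L_i$ are known, nonuniform sampling replaces their maximum by their mean [5], [13], or even by the squared mean of the $\sqrt{L_i}$ [14]. Running estimates of individual constants appear in Nesterov's coordinate method [15] and in the sampling heuristics of Schmidt et al. [16]. Zhao et al. [17] learn the sampling distribution online, with the aim of reaching the rate given by the mean. Theorem 3 shows that any guarantee of this kind must carry an additional term.

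Several of our tools are borrowed. The recursion in Lemma 2 extends the cocoercivity argument for SARAH in [2]. Acceleration through inexact proximal steps is the idea of Catalyst [18], whose logarithmic overhead was removed by different means in [19]. Our momentum coefficients and potential come from OGM-G [20] and its variants in [11], [21]. Adjusting a regularizer by testing the gradient norm follows [11], [22]. The lower bound uses randomly rotated chains, as in Woodworth and Srebro [23]. Chains whose links belong to random components were used by Rudomanov et al. [24] for $(L_0,L_1)$-smooth sums with known constants, and by Zhou [25] for nonconvex sums. To our knowledge, the moving-center estimate of Lemma 2 and the bounds of Theorems 2 and 3 are new.

## III. Problem Formulation and Background

The problem is
$$\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^nf_i(w).$$

**Assumption 1.** Each $f_i$ is convex and has an $L_i$-Lipschitz gradient.

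**Assumption 2.** $P$ is $\mu$-strongly convex for some $\mu>0$.

Unlike [1], we do not require the components to be strongly convex. For $1\le p\le\infty$ put
$$L_{(p)}=\Big(\frac1n\sum_iL_i^p\Big)^{1/p},\qquad \kappa_p=\frac{L_{(p)}}{\mu},$$
with $L_{(\infty)}=\max_iL_i$.

Given $\widetilde w_0$ with $\nabla P(\widetilde w_0)\neq0$ and an integer $\Lambda\ge1$, we seek a point $w$ with
$$\|\nabla P(w)\|\le2^{-\Lambda}\|\nabla P(\widetilde w_0)\|.\tag{1}$$
The choice $\Lambda=\lceil\log_4(\|\nabla P(\widetilde w_0)\|^2/\varepsilon)\rceil$ gives an $\varepsilon$-accurate solution in the sense of [1]. Complexity is the number of component gradient evaluations.

The cost of learning the $L_i$ will be measured by
$$N(\lambda)=\sum_{i:\,L_i>n\lambda}\frac{L_i}{n\lambda}.$$
The product $\lambda N(\lambda)$ is nonincreasing in $\lambda$, and $N(L_{(\infty)}/n)=0$.

## IV. The Algorithm

We first describe the inner loop and its step size rule, and then the complete method.

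### A. Random Barzilai-Borwein Step Size and Sampling

For a displacement $s$ and the corresponding gradient difference $y$, let
$$Q(s,y)=\|y\|^2/\langle s,y\rangle,\qquad Q(s,0)=0.$$
This is the reciprocal of the short BB step. For a convex function with $L$-Lipschitz gradient, cocoercivity states that $\|y\|^2\le L\langle s,y\rangle$ [27, Theorem 2.1.5]. Hence $0\le Q\le L$.

At any time the method has a snapshot $w$ and parameters $0<\rho\le\lambda$. Define
$$F_i(x)=f_i(x)+\frac\rho2\|x-w\|^2,\qquad F=\frac1n\sum_iF_i,\qquad R(x;c)=\nabla F(x)+\lambda(x-c).$$
The residual $R(\cdot;c)$ has a unique zero, the proximal point of $F$ with center $c$.

The method also stores numbers $H_1,\dots,H_n$, initially zero. They determine the sampling probabilities, the step size and the loop length:
$$K_i=\max\{2n\lambda,H_i\},\quad K=\frac1n\sum_iK_i,\quad q_i=\frac{K_i}{nK},\quad\eta=\frac1{600K},\quad m=\Big\lceil\frac6{\eta\lambda}\Big\rceil.\tag{2}$$
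A *pass* runs the SARAH recursion while the center moves from $c$ to $c+a$.

**Algorithm 1: Pass$(x,c,a)$**

1. Compute (2). Set $z_0=x$ and $v_0=\nabla F(x)$.
2. For $k=0,\dots,m-1$:
   - Set $r_k=v_k+\lambda(z_k-c-ka/m)$, $\ s_k=a/m-\eta r_k$, and $z_{k+1}=z_k+s_k$.
   - Draw $i$ with probability $q_i$. Set $y=\nabla F_i(z_{k+1})-\nabla F_i(z_k)$ and $Q=Q(s_k,y)$.
   - If $Q>K_i$, set $H_i=2Q$ and *abort*, returning $x$.
   - Set $v_{k+1}=v_k+y/(nq_i)$.
3. Return $z_m$.

The *gain* of a pass is $\Gamma=Q/(n\lambda)$ if it aborts with quotient $Q$, and $\Gamma=0$ otherwise.

### B. The Proposed Method

Let $\theta_1=1$ and $\theta_t=\big(1+\sqrt{1+4\theta_{t-1}^2}\big)/2$. An *epoch* consists of $T$ inexact proximal steps, indexed downward.

**Algorithm 2: Epoch$(w)$**

1. Set $G=\|\nabla P(w)\|$, $x_{T+1}=w$ and $u_{T+1}=0$.
2. For $t=T,\dots,1$:
   - Set $a_t=-(\theta_t-1)u_{t+1}/\lambda$, $\ c_t=x_{t+1}+a_t$, and $x=x_{t+1}$.
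   - While $\|R(x;c_t)\|>\theta_tG/(8\sqrt T)$, perform a *round*: compute $x'=\mathrm{Pass}(x_{t+1},x_{t+1},a_t)$ and $x''=\mathrm{Pass}(x,c_t,0)$, then replace $x$ by whichever of $x,x',x''$ minimizes $\|R(\cdot;c_t)\|$.
   - Set $x_t=x$ and $u_t=u_{t+1}+(\nabla F(x_t)-u_{t+1})/\theta_t$.
3. Return $x_1$.

**Algorithm 3: Acc-SARAH-RBB$(\widetilde w_0,\Lambda)$**

1. Set $w=\widetilde w_0$, $T=16$, $S=0$ and all $H_i=0$. With $s=-\nabla P(w)$, set $\rho=Q(s,\nabla P(w+s)-\nabla P(w))$.
2. While (1) fails:
   - Set $\lambda=\rho T^2/256$ and run Epoch$(w)$. *Interrupt* it if a pass is about to begin with $K>6n\lambda$. Also interrupt it if a round is about to begin and $320T(\Lambda+S)$ rounds have already been performed with the current value of $T$.
   - If the epoch was interrupted, double $T$ and set $S=0$.
   - Otherwise, if $\|\nabla P(x_1)\|\le\frac12\|\nabla P(w)\|$, *accept*: set $w=x_1$.
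   - Otherwise, *stall*: halve $\rho$ and increase $S$ by one.
3. Return $w$.

**Remark.** The first pass of a round carries the iterate along the momentum direction, and the second refines the best point found. The quotient $Q$ uses the gradient difference that SARAH already needs. The numbers $H_i$ are never reset.

## V. Convergence Analysis

We begin with two lemmas. The first limits how much there is to learn about the components.

**Lemma 1.** *Under Assumption 1, $K\le6n\lambda$ whenever $\lambda\ge L_{(1)}/n$. For every $\lambda'>0$, the gains of all passes run with $\lambda\ge\lambda'$ sum to at most $4N(\lambda')$.*

*Proof.* See Appendix A.

The second lemma holds even when the $K_i$ are far below the $L_i$. A pass may then be spoiled by a component it never sampled, but only if its expected gain is correspondingly large.

**Lemma 2.** *Under Assumption 1, condition on the history before a call $x'=\mathrm{Pass}(x,c,a)$. Let $\hat x$ be the zero of $R(\cdot;c+\frac32a)$, and put*
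$$Y=\|R(x;c)\|^2+\lambda\langle\nabla F(\hat x)-\nabla F(x),a\rangle_+ .$$
*With probability at least $\frac34-2\,\mathbb E\Gamma$, we have $\|R(x';c+a)\|\le6\sqrt Y$. If $a=0$, then with at least the same probability $\|R(x';c)\|\le\frac12\|R(x;c)\|$.*

*Proof.* See Appendix B.

Call a round *good* if its first pass satisfies the first conclusion of Lemma 2 and its second pass satisfies the second. The result for one outer loop holds on every run.

**Theorem 1.** *Under Assumptions 1 and 2, a completed epoch returns a point with*
$$\|\nabla P(x_1)\|\le\Big(\frac14+\frac{5\rho}{4(\mu+\rho)}\Big)\|\nabla P(w)\|.$$
*In particular, this point is accepted if $\rho\le\mu/4$. Every epoch, completed or interrupted, contains at most $12T$ good rounds.*

*Proof.* See Appendix C.

We now give the main result, for multiple outer loops.

**Theorem 2.** *Under Assumptions 1 and 2, the $s$-th accepted point of Acc-SARAH-RBB satisfies*
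$$\|\nabla P(\widetilde w_s)\|^2\le4^{-s}\|\nabla P(\widetilde w_0)\|^2 .$$
*The method stops almost surely, and its output satisfies (1). For every $\lambda_*\ge L_{(1)}/n$, its expected complexity is*
$$O\Big(n\Big[\big(1+\sqrt{\lambda_*/\mu}\big)\Lambda+N(\lambda_*)+\log\kappa_1\Big]\Big).$$

*Proof.* See Appendix D.

The number $\lambda_*$ occurs only in the analysis, so we may choose it freely. Define $\ell_\infty=\sqrt{\kappa_\infty/n}$ and, for finite $p$,
$$\ell_p=\max\Big\{\sqrt{\kappa_p/n},\ \big(n^{1-p}\kappa_p^{\,p}/\Lambda\big)^{1/(2p+1)}\Big\}.$$
Take $\lambda_*=\mu\ell_p^2\ge L_{(p)}/n\ge L_{(1)}/n$. For finite $p$,
$$N(\lambda_*)\le\sum_i\Big(\frac{L_i}{n\lambda_*}\Big)^p=n\Big(\frac{\kappa_p}{n\ell_p^2}\Big)^p\le\ell_p\Lambda,$$
while $N(\lambda_*)=0$ for $p=\infty$. Also $\log\kappa_1\le\log(n\ell_p^2)\le\log n+2\ell_p$, and $\log\kappa_1\le3\kappa_1^{1/3}\le3\ell_1\Lambda$. This proves the following bounds.

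**Corollary 1.** *For all $p\in[1,\infty]$ simultaneously, the expected complexity is $O(n(1+\ell_p)\Lambda+n\log n)$. For $p=1$ the last term can be omitted. In particular, the expected complexity is both*
$$O\big((n+\sqrt{n\kappa_\infty})\Lambda+n\log n\big)\quad\text{and}\quad O\big((n+\sqrt{n\kappa_1})\Lambda+n\kappa_1^{1/3}\Lambda^{2/3}\big).\tag{3}$$

For the lower bound, a method may adaptively query any pair $(i,x)$, and it receives both $f_i(x)$ and $\nabla f_i(x)$. No span or boundedness restriction is imposed.

**Theorem 3.** *Let $n\ge2$, $\ell\ge1$ and $\Lambda\ge10$. There are a dimension $d$ and a distribution over problems, with $\widetilde w_0=0$, such that:*

- *every $f_i$ is $1$-strongly convex;*
- *every $L_i\le2n\ell^2+1$, and $L_i\le2$ for all but at most $\ell\Lambda$ indices;*
- *every randomized method making at most $n\ell\Lambda/1000$ queries satisfies (1) with probability at most $3/8$.*

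*Proof.* See Appendix E.

Now regard $\kappa_p$ as a prescribed bound on $L_{(p)}/\mu$. The definition of $\ell_p$ is equivalent to
$$\kappa_p=n\ell_p^2\min\{1,\ell_p\Lambda/n\}^{1/p}.$$
If $\ell_p\ge2$, this gives $\kappa_p\ge\ell_p^2\ge4$. By Minkowski's inequality, the problems of Theorem 3 with $\ell=\ell_p/2$ then have $L_{(p)}\le2+\kappa_p/2\le\kappa_p$. A method that succeeds with probability at least $1/2$ must exceed the query limit of Theorem 3 with probability at least $1/8$. Combining this with Corollary 1 gives the optimal complexity.

**Corollary 2.** *Let $n\ge2$, $\Lambda\ge10$ and $\ell_p\ge2$. If $p>1$, assume also that $\ell_p\Lambda\ge\log n$. Consider methods that may know $\mu$ and $\kappa_p$, but not the individual $L_i$, and that achieve (1) with probability at least $1/2$ on every problem with $L_{(p)}/\mu\le\kappa_p$. Their optimal worst-case expected complexity is $\Theta(n\ell_p\Lambda)$, and Acc-SARAH-RBB attains it. For $p=1$ it equals*
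$$\Theta\big(\sqrt{n\kappa_1}\,\Lambda+n\kappa_1^{1/3}\Lambda^{2/3}\big).$$

## VI. Comparison with Other Methods

The comparisons below concern guarantees. We report no experiments, and our numerical constants are chosen to keep the proofs short.

### A. Comparison with MB-SARAH-RBB

In the notation of [1], let $\vartheta=\gamma/b_H$, let $b$ be the batch size, and let $m$ be the inner loop length. Theorem 2 of [1] states the contraction factor $1/(\vartheta(m+1))$ under the condition
$$\frac{\kappa_\infty^2\vartheta^2m}{b}\cdot\frac{n-b}{n-1}+\kappa_\infty\vartheta\le1.$$
A factor below one requires $m\ge1/(2\vartheta)\ge\kappa_\infty/2$. If $b\le n/2$, the condition then gives $bm\ge\kappa_\infty^2/8$. Otherwise $bm\ge n\kappa_\infty/4$. One outer loop therefore costs $\Omega(n+\kappa_\infty\min\{\kappa_\infty,n\})$, compared with $O(n+\sqrt{n\kappa_\infty})$ per halving in the leading term of (3).

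We compare with that theorem as stated and do not use it. Its proof replaces the random step by an upper bound and identifies the last iterate with an average over iterates. Our analysis needs neither step.

### B. Comparison with Other Related Methods

The table gives orders of complexity for (1). For Katyusha, the term $\log\kappa$ comes from converting a function gap into a gradient norm.

| Method | Constants required | Complexity |
|---|---|---|
| SARAH [2] | $L_{(\infty)},\mu$ | $(n+\kappa_\infty)\Lambda$ |
| Katyusha, uniform sampling [5] | $L_{(\infty)},\mu$ | $(n+\sqrt{n\kappa_\infty})(\Lambda+\log\kappa_\infty)$ |
| Katyusha, importance sampling [5] | all $L_i$, $\mu$ | $(n+\sqrt{n\kappa_1})(\Lambda+\log\kappa_1)$ |
| Full-gradient method [10] | none | $n\sqrt{\kappa_1}\,\Lambda$ (leading term) |
| Acc-SARAH-RBB | none | the smaller bound in (3) |

For example, consider the class $\kappa_1\le n$ at fixed $\Lambda\ge10$. Here $\kappa_\infty$ can be of order $n^2$, so uniform sampling and full gradients both give about $n^{3/2}$. With all $L_i$ supplied, $O(n\log n)$ suffices. Without them, the optimal complexity is $\Theta(n^{4/3})$.

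## VII. Conclusion

RBB quotients carry enough information to accelerate SARAH and to learn its sampling distribution without any problem constant. The resulting complexity is optimal up to an absolute constant in the range of Corollary 2. We do not claim optimality outside that range. In particular, when $\kappa_\infty\ll n$, tuned methods can improve on $n\Lambda$ by a logarithmic factor [26]. We also leave open whether the additive $n\log n$ in (3) can be removed.

## Appendix: Proofs

Auxiliary symbols are local to each subsection. We use the following inequality, valid for all $x',x'',c',c''$:
$$\lambda\langle\nabla F(x')-\nabla F(x''),c''-c'\rangle\le\tfrac14\|R(x';c')-R(x'';c'')\|^2.\tag{4}$$
To prove it, let $y$ be the gradient difference and $r$ the residual difference. Monotonicity gives $0\le\lambda\langle y,x'-x''\rangle=\langle y,r-y\rangle-\lambda\langle y,c''-c'\rangle$, and $\langle y,r-y\rangle\le\|r\|^2/4$.

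### A. Proof of Lemma 1

Since $T\ge16$, we have $\rho\le\lambda$. At an abort on index $i$,
$$2\rho\le2n\lambda<Q\le L_i+\rho .$$
Hence $Q\le2L_i$ and $L_i>n\lambda$. Thus $H_i\le4L_i$ at all times, and $K\le2n\lambda+4L_{(1)}$. This proves the first claim.

Successive aborting quotients of the same index more than double, so their sum is at most $4L_i$. When $\lambda\ge\lambda'$, only indices with $L_i>n\lambda'$ can cause an abort, and the gain is at most $Q/(n\lambda')$. Summing over these indices proves the second claim. ∎

### B. Proof of Lemma 2

Put $\sigma=\eta K=1/600$, $h=\eta\lambda\le1/2$ and $\beta=1/(hm)\le1/6$. Write $Y=\|r_0\|^2+Z$, where $Z=\lambda\langle\nabla F(\hat x)-\nabla F(x),a\rangle_+$.

*Step 1: a process that never aborts.* For every $i$, let $y_{ik}=\nabla F_i(z_{k+1})-\nabla F_i(z_k)$ and $Q_{ik}=Q(s_k,y_{ik})$. Let $B_k=\{i:Q_{ik}>K_i\}$. These objects are determined before the index of step $k$ is drawn.

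Keep the parameters (2) fixed and consider the recursion $v_{k+1}=v_k+\xi_k$. Here $\xi_k=y_{ik}/(nq_i)$ if the drawn index $i$ lies outside $B_k$, and $\xi_k=0$ otherwise. This process agrees with the pass until the pass aborts. Define
$$D_k=\sum_{j<k}\sum_{i\in B_j}\frac{q_iQ_{ij}}{n\lambda}.$$
If the pass reaches step $k$, its conditional expected gain at that step is $D_{k+1}-D_k$. Therefore $\mathbb E\Gamma\ge\mathbb E[D_m\mathbf 1_{\text{no abort}}]$. Since also $\Gamma\ge1$ at an abort,
$$\Pr(\text{abort, or }D_m>1)\le2\,\mathbb E\Gamma.\tag{5}$$

*Step 2: the recursion.* We have $r_{k+1}=(1-h)r_k+\xi_k$ and $\|\xi_k\|^2\le K\langle\xi_k,s_k\rangle$. Using $r_k=(a/m-s_k)/\eta$ and $1/(\eta m)=\beta\lambda$,
$$\begin{aligned}\|r_{k+1}\|^2&\le(1-2h+2h^2)\|r_k\|^2+2\langle r_k,\xi_k\rangle+2\|\xi_k\|^2\\&\le(1-h)\|r_k\|^2-\eta^{-1}\langle\xi_k,s_k\rangle+2\beta\lambda\langle a,\xi_k\rangle.\end{aligned}\tag{6}$$

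Let $\nu$ be the first $k$ such that $k=m$, or $\|r_k\|^2>24Y$, or $D_{k+1}>1$. This is a stopping time, and $D_\nu\le1$. With all sums over $k<\nu$, set
$$e=\sum_k(\xi_k-\mathbb E_k\xi_k),\qquad b=\frac1n\sum_k\sum_{i\in B_k}y_{ik},$$
$$A=\frac1\eta\sum_k\langle\xi_k,s_k\rangle,\qquad A'=\frac1{n\eta}\sum_k\sum_{i\in B_k}\langle y_{ik},s_k\rangle,$$
where $\mathbb E_k$ averages over the index of step $k$. Both $A$ and $A'$ are nonnegative. Telescoping gives
$$\sum_{k<\nu}\xi_k=\nabla F(z_\nu)-\nabla F(x)+e-b.\tag{7}$$
The true residual $\bar R=R(z_\nu;c+\nu a/m)$ therefore equals $r_\nu+b-e$. Since $e$ is a martingale evaluated at a bounded stopping time,
$$\mathbb Ee=0,\qquad\mathbb E\|e\|^2\le\mathbb E\sum_{k<\nu}\|\xi_k\|^2\le\sigma\,\mathbb EA.\tag{8}$$

*Step 3: the omitted components.* Because $q_i\ge\lambda/K$, we have $\frac1n\sum_{k<\nu}\sum_{i\in B_k}Q_{ik}\le KD_\nu\le K$. The identity $\|y_{ik}\|^2=Q_{ik}\langle y_{ik},s_k\rangle$ and the Cauchy-Schwarz inequality give
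$$\|b\|\le\frac1n\sum_{k<\nu}\sum_{i\in B_k}\|y_{ik}\|\le\sqrt{\sigma A'}.\tag{9}$$
Substitute $s_k=a/m-\eta r_k$ into $A'$. Since $\|r_k\|^2\le24Y$ for $k<\nu$, we get $A'\le\beta\lambda\langle a,b\rangle+\sqrt{24\sigma YA'}$. Hence
$$A'\le2\beta\lambda\langle a,b\rangle+24\sigma Y.\tag{10}$$

*Step 4: conclusion.* Let $V=\|r_\nu\|^2+A+A'$. Sum (6) over $k<\nu$, insert (7), and add (10). The terms in $b$ cancel, leaving
$$V\le\|r_0\|^2+24\sigma Y+2\beta\lambda\langle a,\nabla F(z_\nu)-\nabla F(x)\rangle+2\beta\lambda\langle a,e\rangle.$$
Apply (4) to $z_\nu$ and $\hat x$, whose centers differ by $(\frac32-\frac\nu m)a$. As $\frac32-\frac\nu m\ge\frac12$, this yields
$$\lambda\langle a,\nabla F(z_\nu)-\nabla F(x)\rangle\le Z+\tfrac12\|\bar R\|^2 .$$
By (8) and (9), $\mathbb E\|\bar R\|^2\le3\,\mathbb EV$. All expectations are finite because there are finitely many sample paths. Thus $\mathbb EV\le(1+24\sigma)Y+\frac12\mathbb EV$, and so $\mathbb EV\le3Y$.

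By Markov's inequality, each of the events $V>24Y$ and $\|e\|^2>24\sigma Y=Y/25$ has probability at most $1/8$. Exclude these two events and the event in (5). Then $\nu=m$, the pass returns $z_m$, and $\|b\|^2\le Y/25$. Therefore
$$\|R(z_m;c+a)\|\le\|r_m\|+\tfrac25\sqrt Y\le\big(\sqrt{24}+\tfrac25\big)\sqrt Y\le6\sqrt Y.$$
If $a=0$, then $Y=\|r_0\|^2$, and (6) gives $\|r_m\|\le\exp(-3)\|r_0\|$. The second claim follows from $\exp(-3)+\frac25<\frac12$. ∎

### C. Proof of Theorem 1

If the epoch was interrupted, complete it for the analysis with exact proximal steps, starting from the unfinished step. Write
$$g_t=\nabla F(x_t),\qquad R_t=R(x_t;c_t),\qquad\delta_t=u_t-u_{t+1},\qquad s_t=x_t-x_{t+1}.$$
The updates give $u_1=g_1$ and
$$g_t=u_{t+1}+\theta_t\delta_t=u_t+(\theta_t-1)\delta_t,\qquad\lambda a_t=g_t-\theta_tu_t,\qquad\lambda s_t=R_t-\theta_tu_t.\tag{11}$$
We use $\theta_t(\theta_t-1)=\theta_{t-1}^2$, $\ \theta_t\ge t/2$, and $\theta_{t-1}\le\theta_t\le\theta_{t-1}+1\le2\theta_{t-1}$. For a sequence $z$, put $|z|^2=\sum_{t=1}^T\|z_t\|^2/\theta_t^2$. The tolerance in Algorithm 2 ensures $|R|\le G/8$.

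*Step 1: contraction.* Let $U_t=F(x_t)-F(x_1)-\langle u_t,x_t-x_1\rangle$. Convexity at $x_t$ and (11) give
$$U_{t+1}-U_t\ge-\theta_t\langle\delta_t,s_t\rangle+\langle\delta_t,x_t-x_1\rangle,\qquad U_t\le(\theta_t-1)\langle\delta_t,x_t-x_1\rangle.$$
Hence $U_2\ge-\langle\delta_1,s_1\rangle$, and for $t\ge2$,
$$\frac{U_{t+1}}{\theta_t^2}\ge\frac{U_t}{\theta_{t-1}^2}-\frac{\langle\delta_t,s_t\rangle}{\theta_t}.$$
Sum these inequalities, substitute $s_t$ from (11), and use $2\sum_t\langle\delta_t,u_t\rangle=\|g_1\|^2+\sum_t\|\delta_t\|^2$. The result is
$$\|g_1\|^2+\sum_t\|\delta_t\|^2\le\frac{2\lambda\,(F(w)-F(x_1))}{\theta_T^2}+2\sum_t\frac{\langle\delta_t,R_t\rangle}{\theta_t}.$$
Since $F$ is $\rho$-strongly convex and $\|\nabla F(w)\|=G$, the first term on the right is at most $4\lambda G^2/(\rho T^2)=G^2/64$. The second is at most $\frac12\sum_t\|\delta_t\|^2+G^2/32$. Therefore
$$\|g_1\|^2+\tfrac12\sum_t\|\delta_t\|^2\le\tfrac3{64}G^2.\tag{12}$$
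In particular $\|g_1\|\le G/4$. As $F$ is $(\mu+\rho)$-strongly convex, $\|x_1-w\|\le5G/(4(\mu+\rho))$. The first claim now follows from $\nabla P(x_1)=g_1-\rho(x_1-w)$.

*Step 2: size of the iterates.* Let $W=\|g_1\|^2+\sum_t\|\delta_t\|^2$. By (12), $W\le G^2/9$. Hardy's inequality states that $\sum_t(t^{-1}\sum_{j\le t}\zeta_j)^2\le4\sum_t\zeta_t^2$ for nonnegative $\zeta_j$. Applied to $\|u_t\|\le\|g_1\|+\sum_{j<t}\|\delta_j\|$, it gives $|u|\le4\sqrt W$. By (11), $|g|\le|u|+\sqrt W$. Thus
$$|u|\le2G,\qquad|g|\le2G.$$
For $t\ge2$, (11) also gives $\lambda(a_{t-1}-a_t)=(\theta_t-\theta_{t-1}+1)u_t-g_t$, so
$$\lambda\|a_{t-1}-a_t\|\le2\|u_t\|+\|g_t\|.\tag{13}$$

*Step 3: the first passes.* Let $Y_t$ and $\hat x_t$ be the quantities of Lemma 2 for $\mathrm{Pass}(x_{t+1},x_{t+1},a_t)$. We claim that
$$\sum_tY_t/\theta_t^2\le121G^2.\tag{14}$$
Since $a_1=0$, we have $Y_1=\|g_2\|^2$. For $t\ge2$ put
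$$R'_t=R(x_{t-1};x_{t+1}+2a_t)=R_{t-1}+R_t-g_t+\lambda(a_{t-1}-a_t),$$
and put $R'_1=0$. By (13), $|R'|\le2|R|+2|g|+2|u|\le9G$.

Apply (4) to the pair $x_{t+1},\hat x_t$, with $x_{t+1}$ as its own center, and then to the pair $\hat x_t,x_{t-1}$. This gives
$$\lambda\langle g_{t+1}-\nabla F(\hat x_t),a_t\rangle\le\tfrac16\|g_{t+1}\|^2,\qquad\lambda\langle\nabla F(\hat x_t)-g_{t-1},a_t\rangle\le\tfrac12\|R'_t\|^2.$$
By the first inequality, taking the positive part in $Y_t$ adds at most $\frac16\|g_{t+1}\|^2$. Hence, for $t\ge2$,
$$Y_t\le\tfrac76\|g_{t+1}\|^2+\tfrac12\|R'_t\|^2+\lambda\langle g_{t-1}-g_{t+1},a_t\rangle.$$
The first terms, including $Y_1$, contribute at most $\frac76(4|g|^2+G^2)\le20G^2$ to (14). The second terms contribute at most $41G^2$.

For the third terms, put $\alpha_t=\lambda a_t/\theta_t^2$, so that $\alpha_1=\alpha_T=0$. We have $\lambda\|a_{t-1}\|\le\theta_{t-1}\|u_t\|$ and $\theta_{t-1}^{-2}-\theta_t^{-2}=1/(\theta_t\theta_{t-1}^2)$. Together with (13), these give
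$$\|\alpha_t-\alpha_{t-1}\|\le(4\|u_t\|+\|g_t\|)/\theta_t^2 .$$
Summation by parts and the Cauchy-Schwarz inequality yield
$$\sum_{t=2}^T\langle g_{t-1}-g_{t+1},\alpha_t\rangle=\sum_{t=2}^T\langle g_{t-1}+g_t,\alpha_t-\alpha_{t-1}\rangle\le2|g|\,(4|u|+|g|)\le40G^2.$$
This proves (14).

*Step 4: counting.* During step $t$ the residual norm never increases. It is at most $6\sqrt{Y_t}$ after the first good round, and each later good round at least halves it. So step $t$ contains at most $2+\log_2(1+\chi_t)$ good rounds, where $\chi_t=48\sqrt{TY_t}/(\theta_tG)$.

By (14) and the Cauchy-Schwarz inequality, $\frac1T\sum_t\chi_t\le528$. By concavity of the logarithm, the total number of good rounds is at most $T(2+\log_2529)\le12T$. ∎

### D. Proof of Theorem 2

The contraction follows from the acceptance test. It remains to bound the work.

Call the period with $T=T_j=16\cdot2^j$ *level $j$*. The initial value of $\rho$ lies in $[\mu,L_{(1)}]$. By Theorem 1, a stall requires $\rho>\mu/4$, so $\rho>\mu/8$ throughout.

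Let $\Phi_j$ be the value of $\log_2(8\rho/\mu)$ at the start of level $j$, and let $\Phi_j=0$ if that level is not reached. Then $\Phi_0\le\log_2(8\kappa_1)$, and level $j$ contains at most $\Phi_j$ stalls. Every pass that begins has $m\le21600n$, so a round costs $O(n)$, including its full gradients. Hence, if level $j$ is reached,
$$\text{cost of level }j=O\big(nT_j(\Lambda+\Phi_j)\big).\tag{15}$$

*Step 1: false interruptions.* Put $N_*=N(\lambda_*)$ and
$$\lambda_j=\lambda_*\max\{1,N_*/(T_j\Lambda)\}.$$
Then $N(\lambda_j)\le\lambda_*N_*/\lambda_j\le T_j\Lambda$. Call an interruption at level $j$ *false* if it occurs while $\lambda\ge\lambda_j$. We show that, given the history before level $j$, a false interruption has probability at most $1/4$.

Within a level $\lambda$ does not increase, so the rounds with $\lambda\ge\lambda_j$ form an initial segment. By Lemma 1, the test $K>6n\lambda$ is never triggered in this segment. Let $\Gamma_\tau$ be the total gain of its $\tau$-th round, and let $\mathbb E_\tau$ condition on the history before that round. Lemma 2 gives
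$$\mathbb E_\tau\mathbf 1_{\text{round }\tau\text{ good}}\ge\tfrac12-2\,\mathbb E_\tau\Gamma_\tau .$$
Let $C=2\sum_\tau\mathbb E_\tau\Gamma_\tau$, summed over the segment. By Lemma 1, $\mathbb EC\le8T_j\Lambda$. Hence $\Pr(C>64T_j\Lambda)\le1/8$.

Let $M_\tau$ be the number of good rounds among the first $\tau$, minus the sum of their conditional probabilities, stopped at the end of the segment. This is a martingale with increments in $[-1,1]$. Azuma's inequality gives
$$\Pr\big(M_\tau\le-\tau/4\text{ for some }\tau\ge5120\big)\le\sum_{\tau\ge5120}\exp(-\tau/32)<1/8 .$$

At a false interruption, $\tau=320T_j(\Lambda+S)\ge5120$ rounds have been performed. At most $\Lambda+S$ epochs have begun at this level, since fewer than $\Lambda$ have been accepted. By Theorem 1, at most $12T_j(\Lambda+S)$ of these rounds were good. If $C\le64T_j\Lambda$, it follows that
$$M_\tau\le76T_j(\Lambda+S)-\tau/2\le-\tau/4 .$$
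A false interruption therefore has probability at most $1/4$.

*Step 2: the levels reached.* Let $j_*$ be the first index with $T_{j_*}\ge64\sqrt{\lambda_*/\mu}+N_*/\Lambda$, and write $T_*=T_{j_*}$. At a level $j\ge j_*$,
$$\lambda>\mu T_*^2/2048\ge\lambda_*=\lambda_j,$$
so every interruption is false. Level $j_*+k$ is thus reached with probability at most $4^{-k}$. Each level is finite, so the method stops almost surely, and
$$\sum_jT_j\Pr(\text{level }j\text{ is reached})\le3T_*.\tag{16}$$

*Step 3: the stalls.* Suppose level $j$ ends with an interruption that is not false. Then $j<j_*$ and $\lambda<\lambda_j\le\lambda_*T_*/T_j$. At that moment
$$\frac{8\rho}{\mu}=\frac{2048\lambda}{\mu T_j^2}\le\Big(\frac{T_*}{T_j}\Big)^3,$$
so $\Phi_{j+1}\le3(j_*-j)$. After a false interruption, $\Phi_{j+1}\le\Phi_j$. Consequently
$$\mathbb E\Phi_{j+1}\le\tfrac14\mathbb E\Phi_j+3(j_*-j)_+ .$$
Multiplying by $T_{j+1}=2T_j$ and summing gives $\sum_jT_j\mathbb E\Phi_j\le32\Phi_0+24T_*$.

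Together with (15) and (16), this bounds the expected cost by $O(n(T_*\Lambda+\Phi_0))$. Since $T_*\le16+128\sqrt{\lambda_*/\mu}+2N_*/\Lambda$, the theorem follows. ∎

### E. Proof of Theorem 3

*Step 1: construction.* Put $h=\lfloor\ell\Lambda/10\rfloor\ge\ell\Lambda/20$, $\ L=2n\ell^2$ and $n'=\lfloor n/2\rfloor\ge n/3$. Define $\delta>0$ by
$$2\sqrt\ell\,\exp(2h/\ell)\,(2h+1)\,\delta=\tfrac12 .$$
Let $e_0,\dots,e_h$ be a uniformly random orthonormal system in $\mathbb R^d$. Define the *links*
$$a_1=\ell^{-1/2}e_0-e_1,\qquad a_j=e_{j-1}-e_j\quad(2\le j\le h).$$
They satisfy $1\le\|a_j\|^2\le2$.

Fix two disjoint sets of $n'$ indices. Independently draw the *owner* $o_j$ of link $j$ uniformly from the first set if $j$ is odd, and from the second if $j$ is even. Links with the same owner are then orthogonal. Set
$$M(z)=\tfrac12(\|z\|-2)_+^2,\qquad\varphi_i(z)=2L\sum_{j:\,o_j=i}(\langle a_j,z\rangle-2\delta)_+,\qquad\psi_i=\max\{M,\varphi_i\},$$
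$$f_i(x)=\min_z\Big\{\psi_i(z)+\frac L2\|z-x\|^2\Big\}+\frac12\|x\|^2-\langle e_0,x\rangle.$$
The role of $M$ is to hide the owners from distant queries.

The first term of $f_i$ is a Moreau envelope. It is convex and $L$-smooth, with gradient $L(x-\operatorname{prox}_{\psi_i}x)$, where the minimizer $\operatorname{prox}_{\psi_i}x$ is nonexpansive in $x$. If $i$ owns no link, this gradient equals $\nabla M(\operatorname{prox}_Mx)$ and is $1$-Lipschitz. This proves the first two assertions of the theorem.

We will use the following *locality* fact. If convex functions $\psi\ge\psi'$ agree at $\operatorname{prox}_{\psi'}x$, then that point is also $\operatorname{prox}_\psi x$. The two envelopes then have the same value and gradient at $x$.

*Step 2: an accurate point reaches the end of the chain.* Since $\psi_i\ge0=\psi_i(0)$, we have $\nabla P(0)=-e_0$. By strong convexity, every point satisfying (1) has norm at most $2$.

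Let $\|x\|\le2$. Orthogonality of the links and the optimality condition give
$$\operatorname{prox}_{\varphi_i}x=x-\sum_{j:\,o_j=i}\frac{(\langle a_j,x\rangle-2\delta)_+}{\|a_j\|^2}\,a_j,$$
because each coefficient lies in $[0,2]$. By nonexpansiveness this point has norm at most $2$, so $M$ vanishes there. Locality gives
$$\nabla P(x)=x-e_0+\sum_{j=1}^ht_ja_j,\qquad t_j=\frac{L(\langle a_j,x\rangle-2\delta)_+}{n\|a_j\|^2}\ge\ell^2(\langle a_j,x\rangle-2\delta)_+ .$$

Suppose that $\langle e_h,x\rangle\le\delta$. Put $g_j=\langle e_j,\nabla P(x)\rangle$, $\ \zeta_0=\ell^{-1/2}\langle e_0,x\rangle$, and $\zeta_j=\langle e_j,x\rangle$ for $j\ge1$. With $t_{h+1}=0$, let $m_j=\max\{\zeta_j,t_{j+1}/\ell\}\ge0$. For $1\le j\le h$,
$$t_j=t_{j+1}+\zeta_j-g_j,\qquad\zeta_{j-1}\le\zeta_j+t_j/\ell^2+2\delta.$$
Hence $m_{j-1}\le(1+2/\ell)m_j+|g_j|/\ell+2\delta$. Starting from $m_h\le\delta$, we obtain
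$$m_0\le\exp(2h/\ell)\Big(\frac{\sqrt h}{\ell}\|\nabla P(x)\|+(2h+1)\delta\Big).$$
The coordinate along $e_0$ gives
$$1=\sqrt\ell\,\zeta_0+t_1/\sqrt\ell-g_0\le2\sqrt\ell\,m_0+\|\nabla P(x)\|.$$
By the choice of $\delta$,
$$\tfrac12\le\big(1+2\sqrt{h/\ell}\,\exp(2h/\ell)\big)\|\nabla P(x)\|\le3\exp(0.3\Lambda)\|\nabla P(x)\|.$$
For $\Lambda\ge10$ this implies $\|\nabla P(x)\|>2^{-\Lambda}$. Thus (1) requires both $\|x\|\le2$ and $\langle e_h,x\rangle>\delta$.

*Step 3: a simulated run.* Fix the random seed of a method making at most $q=n\ell\Lambda/1000$ queries. Let $\psi_i^{(k)}$ and $f_i^{(k)}$ be obtained by deleting all links $j>k$. Simulate the method with a counter $k$, initially $0$. On a query $(i,x)$, first increase $k$ by one if $k<h$ and $i=o_{k+1}$. Then answer according to $f_i^{(k)}$. The *test point* of this query is $\operatorname{prox}_{\psi_i^{(k)}}x$. The output of the method is one further test point.

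Choose $B\ge2$, depending only on $L$ and $h$, so that $M(z)\ge4Lh\|z\|\ge\varphi_i(z)$ whenever $\|z\|\ge B$. Let $\mathcal E$ be the following event: for every test point $z$ with $\|z\|\le B$, produced at counter value $k$, we have $|\langle e_j,z\rangle|\le\delta$ for all $j>k$.

The part of the simulation with counter at most $k$ is determined by the owners and by $e_0,\dots,e_k$. Given these, each $e_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $d-h$. Chebyshev's inequality and a union bound give
$$\Pr(\mathcal E^c)\le\frac{(q+1)h^2B^2}{\delta^2(d-h)}\le\frac18$$
for sufficiently large $d$.

On $\mathcal E$, every simulated answer is the true one. Indeed, after the counter update we have $i\ne o_{k+1}$ whenever $k<h$, because consecutive links have different owners. Every deleted link of component $i$ therefore has $j\ge k+2$. If the test point satisfies $\|z\|\le B$, then $\langle a_j,z\rangle\le2\delta$ for each such link, so its term vanishes. If $\|z\|>B$, then $M$ dominates. In both cases $\psi_i(z)=\psi_i^{(k)}(z)$, and locality applies.

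By Step 2, on $\mathcal E$ the method can succeed only if the counter reaches $h$.

*Step 4: the counter is slow.* Condition on all $e_j$ and on $o_1,\dots,o_k$. Once the counter equals $k$, the simulated method follows a fixed sequence of indices until it meets $o_{k+1}$, which is uniform over $n'$ indices. Call link $k+1$ *quick* if this takes at most $n'/8$ queries. Each link is quick with probability at most $1/8$. By Markov's inequality, the probability that at least $h/2$ links are quick is at most $1/4$.

If fewer than $h/2$ links are quick, reaching $h$ takes more than $hn'/16\ge n\ell\Lambda/960>q$ queries. The success probability is therefore at most $1/4+1/8=3/8$. Averaging over the seed completes the proof. ∎
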